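# Hodges–Lehmann Bounds for Multivariate Differential Distance Correlation and Distance Correlation under Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The differential distance correlation (DDC) of Liu and Shang uses Euclidean distances between observations of a random vector $X\in\mathbb R^p$, in order to retain information that ranks discard. In this paper, we bound what this information is worth for testing independence. We compute DDC on optimal transport ranks with explicit Student scores, which gives an exactly distribution-free test, and compare it with the original test under local alternatives $X=\varepsilon+\theta g(Y)$. The noise density must be positive, satisfy an integrability condition on its logarithmic gradient, and have a finite moment of order above two. No symmetry or independence of its coordinates is assumed.

When the signal $g(Y)$ has isotropic covariance, the Pitman efficiency of the rank test is at least $0.68$ in every dimension $p\ge2$. Its infimum over noise densities tends to $1$ as $p\to\infty$, and its supremum is infinite. For an arbitrary signal the efficiency is at least $1/(16p^3)$, and no spherically symmetric choice of ranks and scores can guarantee more than $1.27/p$. Parallel lower bounds hold for distance correlation and the energy test in terms of local approximate Bahadur slopes, with the constant $0.825$ in the isotropic case.

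## 1. Introduction

Many consistent tests of independence are built from Euclidean distances. The best known is the distance correlation test (Székely et al., 2007), which contains the two-sample energy test as the case of a binary variable. Liu and Shang (2025) combined distances with the right-neighbour construction of Chatterjee (2021). Given a sample from $(X,Y)\in\mathbb R^p\times\mathbb R$, arranged so that $Y_{(1)}\le\dots\le Y_{(n)}$, their differential distance correlation is

$$
DDC_n(X,Y)=1-\frac{n\sum_{i=1}^{n-1}|X_{(i)}-X_{(i+1)}|}{\sum_{i,j=1}^n|X_i-X_j|}, \tag{1}
$$

where $|\cdot|$ is the Euclidean norm. It is closely related to the kernel coefficients of Deb et al. (2020). Its limit is $0$ exactly under independence and $1$ exactly when $Y$ determines $X$, and it is asymptotically normal under independence.

However, (1) needs moment conditions, and its null law depends on the law of $X$. Both drawbacks disappear if the observations are replaced by optimal transport ranks (Chernozhukov et al., 2017; Hallin et al., 2021). This has been done for distance correlation and the energy test by Deb and Sen (2023) and Shi et al. (2022), and for graph-based coefficients by Deb et al. (2024). But one reason given by Liu and Shang for introducing (1) is that ranks ignore the metric differences between observations. It is therefore natural to ask how much power the replacement can cost.

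For the $t$-test, this question has classical answers. Wilcoxon scores always have efficiency at least $0.864$ (Hodges and Lehmann, 1956), and normal scores have efficiency at least $1$ (Chernoff and Savage, 1958). Multivariate versions, for elliptical or independent-component models, are due to Hallin and Paindaveine (2008), Deb et al. (2021) and Shi et al. (2021). Ding et al. (2026) give a distribution-uniform bound for rank regression.

In all these results the competitor is a Gaussian procedure, whose performance is determined by the noise covariance. Distance statistics are harder competitors, because their local power depends on the whole density, through the singular integral $E|\varepsilon-\varepsilon'|^{-1}$. Deb et al. (2021) prove that rank energy and kernel tests have nontrivial efficiency, and they point out the difficulty of obtaining lower bounds. To our knowledge, no bound that is uniform over densities has been published for Euclidean distance statistics with $p\ge2$.

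In this paper, we prove such bounds in the additive noise model, for noise densities that are regular in the sense of Definition 2. We first obtain the local power of (1) and of its rank version at the scale $\theta\asymp n^{-1/4}$, which is also the detection scale of Chatterjee's coefficient (Auddy et al., 2024). We then show that one explicit choice of scores has efficiency at least $0.68$ for isotropic signals in every dimension $p\geq 2$, and at least $1-O(p^{-1/2})$. The limiting value $1$ is the best possible. For arbitrary signals, the worst-case loss is polynomial in $p$, and a polynomial loss is unavoidable for spherically symmetric scores. The lower bounds also apply to distance correlation, in terms of approximate Bahadur slopes.

The proof combines the Monge–Ampère equation with the arithmetic–geometric mean inequality, a device taken from transport proofs of Sobolev inequalities (Cordero-Erausquin et al., 2004). It also uses the sharp Hardy–Littlewood–Sobolev inequality (Lieb, 1983) and a lower bound for distance variance.

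Section 2 defines the rank coefficient and states the results. Section 3 gives numerical values and examples. Section 4 discusses limitations, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. Rank Differential Distance Correlation

### 2.1. Definition and Properties

**Definition 1.** A *scoring system* consists of:

- a probability density $\rho$ on $\mathbb R^p$;
- a continuous injective map $J$ from an open set carrying $\rho$ into $\mathbb R^p$, such that the law $\nu$ of $J(z)$, $z\sim\rho$, has a finite moment of some order above two;
- for each $n$, distinct points $z_{n1},\dots,z_{nn}$ of that set, whose empirical law converges weakly to $\rho$ and which satisfy $n^{-1}\sum_i|J(z_{ni})|^2\to\int|y|^2d\nu$.

The ranks $\hat z_1,\dots,\hat z_n$ are the rearrangement of these points that minimizes $\sum_i|X_i-\hat z_i|^2$. The coefficient $RDDC_n(X,Y)$ is (1) with each $X_i$ replaced by $J(\hat z_i)$.

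Points drawn independently from $\rho$ satisfy the last requirement almost surely. For $p=1$, equally spaced points and $J(z)=z$ give Chatterjee's coefficient of $X$ on $Y$.

We use the following facts from McCann (1995, 1997). For any density $f$ there is an $f$-a.e. unique gradient of a convex function, $\psi$, that transports $f$ to $\rho$. The law of $(X,\psi(X))$, $X\sim f$, is the only coupling of $f$ and $\rho$ with cyclically monotone support. The map $\psi$ has an a.e. inverse, which is also the gradient of a convex function. At $f$-almost every $x$, $\psi$ has a positive definite derivative $M(x)$, its inverse has derivative $M(x)^{-1}$ at $\psi(x)$, and

$$
f(x)=\rho(\psi(x))\det M(x). \tag{2}
$$

We call $T=J\circ\psi$ the *score map* of $f$. The next properties are essentially those obtained by Deb et al. (2024) for bounded scores.

**Proposition 1.** *Suppose that $X$ has a density with score map $T$, and that $Y$ has a continuous law.*

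*(i) Under independence, the law of $RDDC_n(X,Y)$ does not depend on the laws of $X$ and $Y$.*

*(ii) $RDDC_n(X,Y)$ converges in probability to the population coefficient $DDC(T(X),Y)$. This limit is $0$ if and only if $X$ and $Y$ are independent, and $1$ if and only if $Y$ determines $X$ almost surely.*

### 2.2. The Student Scores

From now on $p\ge2$. Put

$$
U(x)=\sqrt{1+|x|^2},\qquad I_a=\int_{\mathbb R^p}U^{-2a}=\frac{\pi^{p/2}\,\Gamma(a-p/2)}{\Gamma(a)},\qquad I=I_{p+1/2}.
$$

The *Student scores* are given on the open unit ball by

$$
\rho(z)=I^{-1}(1-|z|^2)^{(p-1)/2},\qquad J(z)=\frac{z}{\sqrt{1-|z|^2}}. \tag{3}
$$

Here $J^{-1}=\nabla U$ and $\det\nabla^2U=U^{-p-2}$. Hence $\nu$ has density $U^{-2p-1}/I$, which is a scaled multivariate Student density with $p+1$ degrees of freedom. Define

$$
\tau=\frac{I_{p+1}}{I}=\frac{I_p}{2I},\qquad \beta=\frac{2p+1}{2p+2}\,\tau,\qquad V_p=\sqrt{4\tau^2-2}.
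$$

We write $dVar$ for the distance standard deviation, so that for independent copies $X,X',X''$,

$$
dVar(X)^2=E|X-X'|^2-2E\big(|X-X'||X-X''|\big)+(E|X-X'|)^2 .
$$

The reason for the choice (3) is the following identity, familiar from the reversed Hardy–Littlewood–Sobolev inequality (Dou and Zhu, 2015).

**Proposition 2.** *For the Student scores, $\int|x-y|\,\nu(dy)=U(x)$ and $dVar(\nu)=V_p$.*

**Proof.** Under stereographic projection, chordal distance on the sphere becomes $2|x-y|/(U(x)U(y))$, and the uniform law becomes a multiple of $U^{-2p}dy$. The mean chordal distance from a point of the sphere does not depend on the point. Hence $\int|x-y|\,\nu(dy)=cU(x)$, and letting $|x|\to\infty$ gives $c=1$. For $W\sim\nu$ we have $EU(W)=2\tau$, so $dVar(\nu)^2=2E|W|^2-2(1+E|W|^2)+4\tau^2$. ∎

### 2.3. Asymptotic Normality under Local Alternatives

**Definition 2.** The density $f$ of $\varepsilon$ is *regular* if $f>0$, $\log f$ is locally Lipschitz, and for some $\delta>0$

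$$
Ee^{\delta L(\varepsilon)}<\infty,\qquad E|\varepsilon|^{2+\delta}<\infty,
$$

where $L(x)$ is the Lipschitz constant of $\log f$ on the ball of radius $\delta$ about $x$.

Examples are Gaussian laws, products of logistic or Laplace laws, Student laws with more than two degrees of freedom, and finite Gaussian mixtures. Consider the model

$$
X=\varepsilon+\theta g(Y), \tag{4}
$$

where $\varepsilon\sim f$ is independent of $Y$. Only the order of the $Y_i$ matters, so we take $Y$ uniform on $[0,1]$. We assume that $g:[0,1]\to\mathbb R^p$ is Lipschitz, with $Eg(Y)=0$ and signal covariance $G=E\,g(Y)g(Y)^{\top}\ne0$.

Let $\ell=-\nabla\log f$, let $T$ be the score map of $f$, and let $\varepsilon'$ be an independent copy of $\varepsilon$. Define

$$
S=-E\big[|\varepsilon-\varepsilon'|\,\ell(\varepsilon)\ell(\varepsilon')^{\top}\big],\qquad 
S_T=-E\big[|T(\varepsilon)-T(\varepsilon')|\,\ell(\varepsilon)\ell(\varepsilon')^{\top}\big].
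$$

Following Liu and Shang, each coefficient is standardized by $\hat\sigma_n$, the sample distance standard deviation divided by the mean pairwise distance. For $RDDC_n$ it is computed from the scores and is not random.

**Theorem 1.** *Let $f$ be regular and $\theta=hn^{-1/4}$ in (4). For every scoring system,*

$$
\frac{\sqrt n\,DDC_n}{\hat\sigma_n}\xrightarrow{D}N\Big(\frac{h^2\operatorname{tr}(GS)}{dVar(\varepsilon)},1\Big),\qquad
\frac{\sqrt n\,RDDC_n}{\hat\sigma_n}\xrightarrow{D}N\Big(\frac{h^2\operatorname{tr}(GS_T)}{dVar(\nu)},1\Big).
$$

Since $h^2=\sqrt n\,\theta^2$, the limiting ratio of the sample sizes that the two tests need for the same power is

$$
ARE(f,G)=\left(\frac{\operatorname{tr}(GS_T)}{\operatorname{tr}(GS)}\cdot\frac{dVar(\varepsilon)}{dVar(\nu)}\right)^2 . \tag{5}
$$

This is the Pitman efficiency of the rank test. It depends on neither the level nor the power, and values above $1$ favour ranks.

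### 2.4. Efficiency Bounds

We measure the sphericity of a nonzero positive semidefinite matrix by

$$
s(G)=\frac{(\det G)^{1/p}}{\min\{\|G\|_{op},\ \operatorname{tr}G/(p-1)\}}.
$$

It equals $1$ for isotropic signals, that is, when $G$ is a multiple of the identity matrix $\mathrm{Id}$. Let

$$
c_p=\frac{8}{27}\Big(\frac{I_p}{4I_{2p}}\Big)^{1/p}\frac{\sqrt p}{(2p-1)\,\beta^2\,\tau\,V_p}. \tag{6}
$$

**Theorem 2.** *Let $p\ge2$, and let $f$ range over the regular densities. With the Student scores, the following hold.*

*(i) $ARE(f,G)\ge c_p^2\,s(G)^2$, and $c_p>0.825$. In particular, $ARE(f,\mathrm{Id})>0.68$.*

*(ii) For an absolute constant $C$,*

$$
1-\frac{C}{\sqrt p}\le\inf_f ARE(f,\mathrm{Id})\le1,\qquad \sup_f ARE(f,\mathrm{Id})=\infty .
$$

*(iii) $ARE(f,G)\ge 1/(16p^3)$ for every $G\neq0$.*

*Moreover, consider any scoring system for which $\rho$ is spherically symmetric and $J$ commutes with orthogonal maps.*

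*(iv) If $G$ has rank one, then $\inf_f ARE(f,G)\le 4(\pi/3-\sqrt3+1)/p<1.27/p$.*

Part (iv) shows that a condition on the signal is needed for a dimension-free bound. It also rules out a Chernoff–Savage theorem valid for all signals, for every such scoring system and every $p\ge2$.

The isotropic case has a second interpretation. If an arbitrary signal is given a uniformly random orientation, then $ARE(f,\mathrm{Id})^{1/2}$ is the ratio of the average noncentralities of the two tests.

### 2.5. The Extension to Distance Correlation

For a random vector $X$, let $\lambda(X)$ be the largest eigenvalue of the integral operator whose kernel is $-|x-x'|$, doubly centred under the law of $X$. Under independence, $n$ times the squared sample distance covariance converges to a weighted sum of chi-square variables, with largest weight $\lambda(X)\lambda(Y)$. Pitman efficiency then depends on the level and the power. We therefore compare approximate slopes in the sense of Bahadur (1960), as Baringhaus and Franz (2010) did for energy-type tests. The slope is

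$$
b(X,Y)=\frac{dCov^2(X,Y)}{\lambda(X)\lambda(Y)} .
$$

In this section, $Y$ in (4) may be any random vector with finite second moment. The function $g$ may be any bounded measurable function such that $g(Y)$ has mean zero and is not almost surely zero. Put

$$
G_Y=-E\big[|Y-Y'|\,g(Y)g(Y')^{\top}\big],
$$

which is positive semidefinite and nonzero. Let $T_\theta$ be the score map of the density of $X$.

**Theorem 3.** *Let $p\ge2$, let $f$ be regular, and use the Student scores. Then, for an absolute constant $C$,*

$$
\lim_{\theta\to0}\frac{b(T_\theta(X),Y)}{b(X,Y)}
=\frac{\operatorname{tr}(G_YS_T)}{\operatorname{tr}(G_YS)}\cdot\frac{\lambda(\varepsilon)}{\lambda(\nu)}
\ \ge\ \max\Big\{c_p\,s(G_Y),\ \Big(1-\frac C{\sqrt p}\Big)s(G_Y),\ \frac1{4p^{3/2}}\Big\}.
$$

For binary $Y$, this compares the rank energy test with the energy test under a location shift. The ratio of their local slopes is at least $1/(4p^{3/2})$ in every direction. The ratio of their direction-averaged local slopes exceeds $0.825$.

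## 3. Numerical Examples

The values below come from closed formulas, and no simulation is involved.

**Example 1. The constants.** Table 1 evaluates (6). For isotropic signals, the rank version of DDC asymptotically needs at most $47\%$ more observations. Equivalently, it needs a signal amplitude at most $11\%$ larger.

*Table 1. Lower bounds for isotropic signals, rounded down.*

| $p$ | 2 | 3 | 4 | 6 |
|---|---|---|---|---|
| $\tau$ | $3/4$ | $15\pi/64$ | $35/48$ | $231/320$ |
| $I_p/I_{2p}$ | $3$ | $32/7$ | $7$ | $33/2$ |
| Distance correlation, $c_p$ | 0.825 | 0.855 | 0.870 | 0.886 |
| DDC, $c_p^2$ | 0.681 | 0.731 | 0.758 | 0.786 |

**Example 2. Student noise.** The density of $\nu$ is regular, and its transport map to $\rho$ is $\nabla U$. Thus $T$ is the identity and $ARE=1$ for every signal.

**Example 3. Gaussian noise with unequal variances.** If the noise covariance is $\operatorname{diag}(1,\sigma^2,\dots,\sigma^2)$ and $\sigma\to0$, the efficiency tends to infinity for an isotropic signal. For a signal along the first axis, it is eventually below $1.27/p$. The original coefficient concentrates on the direction in which the noise is largest, while the rank coefficient weights all directions equally. Both claims are proved in the Appendix.

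## 4. Discussion

The bounds concern additive noise and local alternatives. They do not cover other forms of dependence, such as changes of scale. For distance correlation, they concern approximate slopes and not Pitman efficiency at a fixed level.

All efficiencies are computed with $p$ fixed, and only then is $p$ allowed to grow. Theorem 2(ii) therefore does not conflict with the poor performance of rank energy tests when the dimension is large relative to the sample size (Ghosh et al., 2026). The ranks also have a computational price, since standard assignment algorithms take $O(n^3)$ operations.

We do not claim that $0.68$ is sharp. We have not determined whether, for a fixed $p\ge2$, some scoring system has efficiency at least $1$ for all regular densities when the signal is isotropic. For rank-one signals, the worst-case efficiency lies between the orders $p^{-3}$ and $p^{-1}$, and its exact order remains open.

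## 5. Conclusion

Under regular additive noise and weak isotropic signals, the metric information used by differential distance correlation and distance correlation has bounded value. Distribution-free versions with Student scores retain at least $68\%$ of the Pitman efficiency of the former and $82.5\%$ of the local approximate slope of the latter, in every dimension $p\ge2$. These guarantees tend to $100\%$ as the dimension grows. For arbitrary signals, the loss is at most polynomial in the dimension.

## Appendix

The kernel $|x|+|y|-|x-y|$ is positive definite (see Sejdinovic et al., 2013). Let $\phi$ be its feature map into its reproducing kernel Hilbert space $\mathcal H$. Then $\|\phi(x)-\phi(y)\|^2=2|x-y|$. For signed measures $\eta,\eta'$ with total mass zero and finite first moments,

$$
\Big\langle\int\phi\,d\eta,\int\phi\,d\eta'\Big\rangle=-\iint|x-y|\,d\eta(x)\,d\eta'(y). \tag{7}
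$$

Let $\Sigma_X$ be the covariance operator of $\phi(X)$. Then $dVar(X)=\|\Sigma_X\|_{HS}$ and $\lambda(X)=\|\Sigma_X\|_{op}$. Since double centring is a contraction in $L^2$, $dVar$ is continuous in the quadratic Wasserstein distance.

For $v\in\mathbb R^p$, put $\Lambda v=E[\phi(T(\varepsilon))\,v^{\top}\ell(\varepsilon)]$. By (7), $\|\Lambda v\|^2=v^{\top}S_Tv$.

### Proof of Proposition 1: Properties of the rank coefficient

**Lemma 1.** *Let $f$ be a density with score map $T$. Let $f_n$ be densities such that $f_n/f\to1$ in $L^r(f)$ for every finite $r$ and $f_n=0$ where $f=0$, and let $T_n$ be their score maps. Then $\int|T_n-T|^2f_n\to0$. If $X_1,\dots,X_n$ are independent with density $f_n$, then also*

$$
D_n:=\frac1n\sum_{i=1}^n|J(\hat z_i)-T(X_i)|^2\xrightarrow{P}0 .
$$

**Proof.** The empirical law of the pairs $(X_i,\hat z_i)$ has cyclically monotone support. Its marginals converge weakly in probability to $f$ and $\rho$, and by passing to subsequences we may assume almost sure convergence. Cyclical monotonicity of the support is preserved under weak limits. By uniqueness, the empirical law converges to the law of $(X,\psi(X))$, $X\sim f$.

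The second moments of the scores converge as well. Hence, for every bounded continuous $T'$,

$$
\frac1n\sum_i|J(\hat z_i)-T'(X_i)|^2\xrightarrow{P}\int|T-T'|^2f .
$$

We have $T\in L^{r}(f)$ for some $r>2$. Hölder's inequality gives $\int|T-T'|^2f_n\le C\|T-T'\|_{L^r(f)}^2$ for large $n$. Letting $T'\to T$ in $L^r(f)$ proves the second claim. The first follows from the same argument applied to the monotone coupling of $f_n$ and $\rho$. ∎

The optimal assignment is almost surely unique. Under independence, exchangeability makes the ranks, listed in the order of the $Y_i$, a uniform permutation of the grid. This proves (i).

Apply Lemma 1 with $f_n=f$. Replacing $J(\hat z_i)$ by $T(X_i)$ changes the mean adjacent distance and the mean pairwise distance by $O(D_n^{1/2})$. Theorem 1 of Liu and Shang (2025) gives consistency of (1), and the characterization of the values $0$ and $1$, for every nondegenerate integrable vector. We apply it to $T(X)$. Since $T$ is almost everywhere invertible, (ii) follows. ∎

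### Proof of Theorem 1: Asymptotic normality under local alternatives

Write $f_u=f(\cdot-\theta g(u))$ and $\bar f=\int_0^1f_u\,du$. For small $\theta$,

$$
|\log(f_u/f)|\le C|\theta| L,\qquad |\log (f_u/f_{u'})|\le C|\theta|\,|u-u'|\,L . \tag{8}
$$

The function $\log f$ is differentiable almost everywhere. By dominated convergence, for every finite $r$ and uniformly in $u$,

$$
f_u/f=1+\theta\,g(u)^{\top}\ell+o(\theta),\qquad \bar f/f=1+o(\theta)\qquad\text{in }L^r(f). \tag{9}
$$

For any vectors attached to the sample, let $R_n$ be their mean pairwise distance minus their mean adjacent distance. The standardized coefficient is $\sqrt nR_n$ divided by the sample distance standard deviation. By Wasserstein continuity, the latter converges in probability to $dVar(\varepsilon)$ for the data and to $dVar(\nu)$ for the scores. It remains to study $R_n$.

*Part 1. Population scores.* Attach the vectors $T(X_i)$. This part also applies when $T$ is the identity, and so proves the claim for $DDC_n$.

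Let $\xi_i=\phi(T(X_{(i)}))-\int\phi(T)\bar f$. Then

$$
|T(X_{(i)})-T(X_{(j)})|=\tfrac12\|\xi_i\|^2+\tfrac12\|\xi_j\|^2-\langle\xi_i,\xi_j\rangle .
$$

The squared norms cancel in $R_n$ up to $O_P(n^{-1})$. The average of $\langle\xi_i,\xi_j\rangle$ over distinct pairs is a degenerate U-statistic in an i.i.d. sample from $\bar f$, so it is also $O_P(n^{-1})$. Thus

$$
\sqrt nR_n=\frac{\sqrt n}{n-1}\sum_{i=1}^{n-1}\langle\xi_i,\xi_{i+1}\rangle+o_P(1).
$$

Condition on the $Y_i$, and write $\xi_i=\eta_i+a_i$, where $a_i$ is the conditional mean. The $\eta_i$ are independent and centred, with bounded fourth moments. By (9), $a_i=\theta\Lambda g(Y_{(i)})+o(\theta)$ uniformly in $i$. Hence

$$
n^{-1/2}\sum_i\langle a_i,a_{i+1}\rangle\xrightarrow{P}h^2\int_0^1\|\Lambda g(u)\|^2du=h^2\operatorname{tr}(GS_T).
$$

The sum of the mixed terms is centred and has variance $O(n\theta^2)=o(n)$.

The variables $\langle\eta_i,\eta_{i+1}\rangle$ are centred, uncorrelated and 1-dependent, with bounded fourth moments. By (9), their variances converge uniformly to $dVar(T(\varepsilon))^2>0$. The central limit theorem for 1-dependent arrays (Berk, 1973) now gives

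$$
\sqrt nR_n\xrightarrow{D}N\big(h^2\operatorname{tr}(GS_T),\ dVar(T(\varepsilon))^2\big).
$$

*Part 2. The remainder under independence.* For $i\neq j$, let $e_{ij}$ be

$$
|J(\hat z_{(i)})-J(\hat z_{(j)})|-|T(X_{(i)})-T(X_{(j)})|
$$

minus its average over all pairs. We must show that $\sum_ie_{i,i+1}=o_P(\sqrt n)$. Split the sum according to the parity of $i$, and let $W$ be either half. It is a sum over $k\le n/2$ disjoint pairs, and at most two observations are left over.

Suppose first that $X_{(1)},\dots,X_{(n)}$ are i.i.d. with density $\bar f$. Given the unordered sample, their order is uniform. Each term of $W$ then has mean zero and variance $v\le4D_n$. Two distinct terms have covariance

$$
\frac{2\sum_{i\ne j}e_{ij}^2-4\sum_i\big(\sum_{j\ne i}e_{ij}\big)^2}{n(n-1)(n-2)(n-3)}\le\frac{2v}{(n-2)(n-3)} .
$$

So the conditional variance of $W$ is $O(nD_n)$, and Lemma 1 gives $W=o_P(\sqrt n)$.

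*Part 3. Transfer to the alternative.* For $h\neq0$ the full sample in (4) is not contiguous to independence. However, $W$ depends only on the unordered collection of its $k$ pairs and on the leftover observations. We prove contiguity for this reduced sample.

Let $u_1<\dots<u_k$ be the order statistics of $k$ new independent uniform variables. If $Y_{(j)}$ belongs to the $i$th pair, then $E|Y_{(j)}-u_i|^2=O(n^{-1})$. Replace the conditional density of both members of the $i$th pair by $f_{u_i}$, and that of each leftover observation by $\bar f$.

By (8), the squared Hellinger distance between $f_u$ and $f_{u'}$ is at most $C\theta^2|u-u'|^2$, and that between $f_u$ and $\bar f$ is $O(\theta^2)$. The expected sum of these squared distances over all observations is $O(\theta^2)$. The replacement therefore changes the joint law by $o(1)$ in total variation.

After the replacement, the unordered pairs form an i.i.d. sample from $q=\int_0^1f_u\otimes f_u\,du$. Put $r_u=f_u/\bar f-1$, so that $\int_0^1r_u\,du=0$. Then

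$$
\chi^2(q\,\|\,\bar f\otimes\bar f)=\Big\|\int_0^1r_u\otimes r_u\,du\Big\|^2_{L^2(\bar f\otimes\bar f)}\le\sup_u\|r_u\|^4_{L^2(\bar f)}=O(\theta^4)=O(n^{-1}).
$$

The likelihood ratio of the $k$ pairs thus has bounded second moment under the law of Part 2. Hence $W=o_P(\sqrt n)$ in model (4) as well. ∎

### Proof of Theorem 2: The efficiency bounds

Until part (iv), we use the Student scores. Put $t=1/U$ and

$$
H=E\big[\psi(\varepsilon)\ell(\varepsilon)^{\top}\big],\qquad m=E\big[(\det M(\varepsilon))^{1/p}\big],\qquad \omega=\sqrt{1-|\psi(\varepsilon)|^2}.
$$

Since $\omega=t(T(\varepsilon))$, we have $E\omega=\tau$ and $E\omega^2=(p+1)/(2p+1)$. By (2) and (3),

$$
m=I^{1/p}\,E\big[f(\varepsilon)^{1/p}\,\omega^{-(p-1)/p}\big]. \tag{10}
$$

The map $\psi$ is bounded, and its distributional derivative $D\psi$ is a positive semidefinite matrix-valued measure with absolutely continuous part $M$. Since $f$ and $\nabla f$ are integrable, integration by parts with cutoffs gives $H=\int f\,dD\psi$. Thus $H$ is symmetric. By concavity of $\det^{1/p}$,

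$$
H\succeq EM(\varepsilon),\qquad(\det H)^{1/p}\ge m>0. \tag{11}
$$

We will also need the estimates

$$
\tfrac12\le\tau^2\le\tfrac12e^{1/(4p)},\qquad V_p^2\le\frac{e^{1/(4p)}}{2p},\qquad\beta^2\le\tfrac12 . \tag{12}
$$

To obtain them, use the classical formula

$$
\log\frac{\Gamma(x+1/2)}{\sqrt x\,\Gamma(x)}=-\frac12\int_0^\infty e^{-xr}\,\frac{\tanh(r/4)}{r}\,dr .
$$

It gives

$$
\log(\sqrt2\,\tau)=\frac12\int_0^\infty(e^{-pr/2}-e^{-pr})\frac{\tanh(r/4)}r\,dr\in\Big[0,\frac1{8p}\Big].
$$

The other two estimates follow from $e^x-1\le xe^x$ and $(2p+1)/(2p+2)\le e^{-1/(2p+2)}$.

The first lemma bounds the signal of the rank test and the noise of the original test from below.

**Lemma 2.** *We have $S_T\succeq H^2/\beta$. If $E\nabla U(\varepsilon)=0$, then*

$$
dVar(\varepsilon)\ge\frac{1-Et(\varepsilon)^2}{\beta\sqrt p},\qquad\lambda(\varepsilon)\ge\frac{1-Et(\varepsilon)^2}{\beta p}.
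$$

**Proof.** Let $b_k=-\int\phi(y)\,\partial_k\nu(y)\,dy$ for $k=1,\dots,p$. By (7) and Proposition 2, $\langle\phi(x),b_k\rangle=\partial_kU(x)$. Hence $\langle b_j,b_k\rangle=\int\partial_j\partial_kU\,d\nu$, which by symmetry is a multiple of $\delta_{jk}$. Now

$$
\Delta U=(p-1)t+t^3,\qquad \int t\,d\nu=\tau,\qquad \int t^3d\nu=\tau\,\frac{p+2}{2p+2}.
$$

Therefore $\langle b_j,b_k\rangle=\beta\delta_{jk}$.

Since $\nabla U\circ T=\psi$, we have $\langle\Lambda v,b_k\rangle=(Hv)_k$. Bessel's inequality gives $v^{\top}S_Tv\ge|Hv|^2/\beta$.

The compression of $\Sigma_\varepsilon$ to the span of the $b_k$ has trace

$$
\beta^{-1}\sum_k\operatorname{Var}\big(\partial_kU(\varepsilon)\big)=\beta^{-1}\big(1-Et(\varepsilon)^2\big),
$$

because $|\nabla U|^2=1-t^2$. This span has dimension $p$, which gives the two remaining bounds. ∎

The next two lemmas bound the signal of the original test from above.

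**Lemma 3.** *Let $N=\|f\|_{2p/(2p-1)}^2$. Then*

$$
N\le m\tau\,(2/I_p)^{1/p},\qquad\operatorname{tr}S\le2^{1/p}\big(p-\tfrac12\big)m,\qquad 0\prec S\preceq\frac{\operatorname{tr}S}{p-1}\,\mathrm{Id}.
$$

**Proof.** Hölder's inequality, with exponents $(2p-1)/p$ and $(2p-1)/(p-1)$, gives

$$
N=\big(Ef(\varepsilon)^{1/(2p-1)}\big)^{(2p-1)/p}\le E\big[f(\varepsilon)^{1/p}\omega^{-(p-1)/p}\big]\,(E\omega)^{(p-1)/p}.
$$

By (10) and $\tau I=I_p/2$, this is the first claim.

Integrating by parts in both variables shows that

$$
S=E\,\frac{\mathrm{Id}-uu^{\top}}{|\varepsilon-\varepsilon'|},\qquad u=\frac{\varepsilon-\varepsilon'}{|\varepsilon-\varepsilon'|}.
$$

This proves the last claim and gives $\operatorname{tr}S=(p-1)E|\varepsilon-\varepsilon'|^{-1}$.

The sharp Hardy–Littlewood–Sobolev inequality (Lieb, 1983) for the kernel $|x-y|^{-1}$ states that

$$
\iint\frac{f(x)f(y)}{|x-y|}\,dx\,dy\le\sqrt\pi\,\frac{\Gamma(\frac{p-1}2)}{\Gamma(p-\frac12)}\Big(\frac{\Gamma(p/2)}{\Gamma(p)}\Big)^{-1+1/p}N=I_{p-1/2}\,I_p^{-1+1/p}N .
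$$

Finally, $(p-1)I_{p-1/2}=(2p-1)I=(p-\frac12)I_p/\tau$. Combining this with the bound on $N$ proves the second claim. ∎

**Lemma 4.** *For a unit vector $\alpha$, let $f_\alpha$ be the density of $\alpha^{\top}\varepsilon$. Put $B=\int_{-1}^1(1-r^2)^{(p-1)/2}dr$. Then*

$$
\|f_\alpha\|_2^2\,\alpha\alpha^{\top}\preceq\frac{\sqrt2}{B}H,\qquad S\preceq\sqrt2\,p\,H .
$$

**Proof.** Write $\psi(\varepsilon)=z^\perp+r\alpha$ with $z^\perp\perp\alpha$, and put $d=(1-|z^\perp|^2)^{1/2}$. By (3), the conditional density $\varrho$ of $r$ given $z^\perp$ is at most $1/(Bd)$. Also $d^2$ has the $\mathrm{Beta}(\frac{p+2}2,\frac{p-1}2)$ law, so $Ed^{-2}=(2p-1)/p<2$.

For almost every $z^\perp$, the function $r\mapsto\alpha^{\top}\psi^{-1}(z^\perp+r\alpha)$ is increasing, with derivative $\gamma=\alpha^{\top}M^{-1}\alpha>0$ almost everywhere. By a change of variables, the conditional density of $\alpha^{\top}\varepsilon$ has squared $L^2$ norm

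$$
\int\frac{\varrho^2}{\gamma}\,dr\le\frac{E(\gamma^{-1}\mid z^\perp)}{Bd}.
$$

The density $f_\alpha$ is the mixture of these conditional densities. The Minkowski and Cauchy–Schwarz inequalities give

$$
\|f_\alpha\|_2^2\le B^{-1}\,Ed^{-1}\,E\gamma^{-1}\le\sqrt2\,B^{-1}E\gamma^{-1}.
$$

For every $v$ we have $(\alpha^{\top}v)^2\le\gamma\,v^{\top}Mv$. Together with (11), this proves the first claim.

For $\alpha$ uniform on the sphere, $|x|=\frac12pB\,E_\alpha|\alpha^{\top}x|$. The image of the signed density $v^{\top}\nabla f$ under $x\mapsto\alpha^{\top}x$ is $(\alpha^{\top}v)f_\alpha'$, and

$$
-\iint|a-a'|f_\alpha'(a)f_\alpha'(a')\,da\,da'=2\|f_\alpha\|_2^2 .
$$

Hence $S=pB\,E_\alpha\big[\|f_\alpha\|_2^2\,\alpha\alpha^{\top}\big]$, and the second claim follows from the first. ∎

**Normalization.** The ratio (5) is unchanged when $\varepsilon$ is translated. It is also unchanged when $\varepsilon$ is multiplied by $a>0$, because $S_T$, $S$ and $dVar(\varepsilon)$ are then multiplied by $a^{-2}$, $a^{-1}$ and $a$. Under this scaling, $m$, $H$ and $\|f_\alpha\|_2^2$ are divided by $a$.

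We may therefore choose the scale freely. We then translate $\varepsilon$ so that the coercive function $x\mapsto EU(\varepsilon-x)$ is minimized at $0$, which gives $E\nabla U(\varepsilon)=0$. By Lemma 2,

$$
ARE(f,G)^{1/2}\ge Q:=\frac{\operatorname{tr}(GH^2)}{\operatorname{tr}(GS)}\cdot\frac{1-Et(\varepsilon)^2}{\sqrt p\,\beta^2V_p}. \tag{13}
$$

The arithmetic–geometric mean inequality and (11) give $\operatorname{tr}(GH^2)\ge p(\det G)^{1/p}m^2$. Lemma 3 gives $\operatorname{tr}(GS)\le\min\{\|G\|_{op},\operatorname{tr}G/(p-1)\}\operatorname{tr}S$. With the bound on $\operatorname{tr}S$, we obtain

$$
Q\ge s(G)\,A_p\,m\,\big(1-Et(\varepsilon)^2\big),\qquad A_p=\frac{2^{1-1/p}\sqrt p}{(2p-1)\beta^2V_p}. \tag{14}
$$

**(i)** By Hölder's inequality and Lemma 3,

$$
\big(Et(\varepsilon)^2\big)^2\le N\,I_{2p}^{1/p}\le m\tau\,(2I_{2p}/I_p)^{1/p}.
$$

Choose the scale so that the right side equals $4/9$. Then $1-Et(\varepsilon)^2\ge1/3$, and (14) gives $Q\ge c_p\,s(G)$.

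It remains to bound $c_p$. Direct substitution gives $c_2=2048\sqrt6/6075>0.825$ and $c_3>0.85$. Stirling's formula has a convex logarithmic remainder, so

$$
\frac{I_p}{I_{2p}}=\frac{\Gamma(p/2)\Gamma(2p)}{\Gamma(p)\Gamma(3p/2)}\ge\sqrt{\frac32}\,\Big(\frac8{\sqrt{27}}\Big)^p .
$$

Using (12) and $e^{-1/(2p)}\ge(2p-1)/(2p)$, we get

$$
c_p\ge\frac{128}{27\sqrt{27}}\Big(\frac{\sqrt{3/2}}4\Big)^{1/p}\Big(\frac{2p+2}{2p+1}\Big)^2\ge0.912\,\exp\Big(\frac1{p+1}-\frac{1.184}p\Big).
$$

The last expression increases with $p$ and exceeds $0.828$ at $p=4$.

**(ii)** Put $w=\min(1,\tau/\omega)$, regarded as a function of $\varepsilon$. By (12), $\operatorname{Var}\omega\le1/(4p+2)$, so

$$
E(1-w)\le E|\omega-\tau|/\tau\le(2p+1)^{-1/2}.
$$

Hölder's inequality, (10) and $I_{p+1}=\tau I$ give

$$
\int f\,w^{\frac{p-1}{p+1}}\,t^2\le\Big(\int f^{1+1/p}\,w^{\frac{p-1}p}\Big)^{\frac p{p+1}}I_{p+1}^{\frac1{p+1}}\le(m\tau)^{\frac p{p+1}}.
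$$

Choose the scale so that $m=1/(2\tau)$. Since $t\le1$ and $w\le w^{(p-1)/(p+1)}$,

$$
Et(\varepsilon)^2\le2^{-p/(p+1)}+(2p+1)^{-1/2}=\tfrac12+O(p^{-1/2}).
$$

By (12), $A_pm\ge2-O(p^{-1})$. Hence (14) gives $Q\ge(1-Cp^{-1/2})\,s(G)$ with $C$ absolute. This proves the lower bound, and Example 2 proves the upper bound on the infimum.

For the supremum, let $\varepsilon\sim N(0,\operatorname{diag}(1,\sigma^2,\dots,\sigma^2))$ and let $\sigma\to0$. By symmetry, $E\nabla U(\varepsilon)=0$. By (10) and $\omega\le1$, we have $m\ge I^{1/p}Ef(\varepsilon)^{1/p}\to\infty$. Meanwhile $Et(\varepsilon)^2\le E(1+\varepsilon_1^2)^{-1}<1$. So the right side of (14) diverges for $G=\mathrm{Id}$.

**(iii)** Let $\kappa$ be the smallest eigenvalue of $H$, with unit eigenvector $\alpha$. Choose the scale so that $\|f_\alpha\|_2^2=8/(9\pi)$. Then

$$
Et(\varepsilon)^2\le\int\frac{f_\alpha(a)}{1+a^2}\,da\le\sqrt{\frac\pi2}\,\|f_\alpha\|_2=\frac23 .
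$$

Lemma 4 gives $\kappa\ge8B/(9\sqrt2\,\pi)$ and $H^2\succeq\kappa H\succeq\kappa S/(\sqrt2\,p)$. Thus, by (13),

$$
Q\ge\frac{4B}{27\pi\beta^2V_p}\,p^{-3/2}.
$$

We have $B=\sqrt\pi\,\Gamma(\frac{p+1}2)/\Gamma(\frac p2+1)\ge\sqrt{2\pi/(p+1)}$. With (12), this gives $B/V_p>2.7$ for $p\ge2$. Since $\beta^2\le1/2$, we conclude that $Q\ge p^{-3/2}/4$.

**(iv)** Now $\nu$ is the spherically symmetric law of the given scoring system. Each orthogonal map $O$ acts isometrically on $\mathcal H$ by $\phi(x)\mapsto\phi(Ox)$, and this action commutes with $\Sigma_\nu$. Let $\mathcal H_0$ be the space of invariant vectors and $\mathcal H_1$ its orthogonal complement.

An eigenspace of $\Sigma_\nu$ in $\mathcal H_1$ with positive eigenvalue corresponds to an invariant subspace of $L^2(\nu)$ that contains no nonzero radial function. Every space of spherical harmonics of positive degree has dimension at least $p$, so the eigenspace does too. Hence

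$$
\big\|\Sigma_\nu|_{\mathcal H_1}\big\|_{op}\le dVar(\nu)/\sqrt p . \tag{15}
$$

By rotation and scaling of the signal, take $G=vv^{\top}$ with $v$ the first coordinate vector. Let $\varepsilon\sim N(0,\operatorname{diag}(1,\sigma^2,\dots,\sigma^2))$, so that $v^{\top}\ell(\varepsilon)=\varepsilon_1$. The map $T$ is odd, by uniqueness of $\psi$. Thus $-\mathrm{Id}$ sends $\Lambda v$ to $-\Lambda v$, and $\Lambda v\in\mathcal H_1$. By the Cauchy–Schwarz inequality,

$$
\|\Lambda v\|^2=\operatorname{Cov}\big(\langle\phi(T(\varepsilon)),\Lambda v\rangle,\varepsilon_1\big)\le\langle\Sigma_\nu\Lambda v,\Lambda v\rangle^{1/2}.
$$

With (15), this gives $\operatorname{tr}(GS_T)/dVar(\nu)\le p^{-1/2}$.

As $\sigma\to0$, the quantities for the original test converge to those of a univariate standard normal variable. Thus $\operatorname{tr}(GS)\to\pi^{-1/2}$ and, by Theorem 7 of Székely et al. (2007), $dVar(\varepsilon)^2\to4(\pi/3-\sqrt3+1)/\pi$. Substitution in (5) completes the proof. ∎

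### Proof of Theorem 3: The bounds for distance correlation

The expansion (9) uses only the boundedness and the zero mean of $g$, so it holds here with $\bar f$ the density of $X$. Lemma 1 gives $\int|T_\theta-T|^2\bar f\to0$. By (8), $\int f^2/\bar f$ is bounded, so $\int|T_\theta-T|f\to0$. That is, $\phi(T_\theta)\to\phi(T)$ in $L^2(f)$. Hence, uniformly in $y$,

$$
E[\phi(T_\theta(X))\mid Y=y]-E\phi(T_\theta(X))=\theta\Lambda g(y)+o(\theta).
$$

Distance covariance is the Hilbert–Schmidt norm of the cross-covariance operator of the feature maps (Sejdinovic et al., 2013). Therefore

$$
dCov^2(T_\theta(X),Y)=\theta^2\operatorname{tr}(G_YS_T)+o(\theta^2).
$$

In the same way, $dCov^2(X,Y)=\theta^2\operatorname{tr}(G_YS)+o(\theta^2)$. Also $\lambda(T_\theta(X))=\lambda(\nu)$, and $\lambda(X)\to\lambda(\varepsilon)$ because $E\|\phi(X)-\phi(\varepsilon)\|^2=O(\theta)$. This proves the formula for the limit.

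Next we show that $\lambda(\nu)\le V_p/\sqrt p$. In view of (15), only $\mathcal H_0$ needs attention. The vectors $b_k$ of Lemma 2 lie in $\mathcal H_1$, and the compression of $\Sigma_\nu$ to their span has trace $p/((2p+1)\beta)$. By (12),

$$
\frac{\|\Sigma_\nu|_{\mathcal H_1}\|_{HS}^2}{V_p^2}\ge\frac{p}{(2p+1)^2\beta^2V_p^2}=\frac{\big(1-(2p+1)^{-2}\big)^2}{4p\,\tau^2V_p^2}\ge e^{-1/(2p)}\Big(1-\frac1{2p^2}\Big)\ge1-\frac1p .
$$

Since $\|\Sigma_\nu\|_{HS}=V_p$, it follows that $\|\Sigma_\nu|_{\mathcal H_0}\|_{HS}^2\le V_p^2/p$, as required.

The limit in the theorem is invariant under translation and scaling of $\varepsilon$. By Lemma 2 and the bound on $\lambda(\nu)$, it is at least the quantity $Q$ of (13) with $G=G_Y$. The three lower bounds for $Q$ were obtained in parts (i)–(iii) of the previous proof. ∎
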